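\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}

\begin{document}
\pagestyle{plain}

\title{A Bijective Analysis of Quantitative Group Testing with Irregular Sparse Graph Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits non-adaptive Quantitative Group Testing (QGT) of $N$ items, each independently defective with probability $K/N$, where $K\to\infty$ and $K/N\to0$. Karimi \emph{et al.} combined irregular sparse graphs with $t$-error-correcting BCH codes to obtain a scheme with $m=cK(t\log(\frac{\ell N}{cK}+1)+1)$ tests, where $\ell$ is the average left degree. We give a short proof that their scheme identifies all defective items with probability approaching $1$. The proof covers every constant $c$ that satisfies their design constraint, and every fixed degree profile with left degrees at least $2$ (at least $3$ if $t=1$), including all the profiles that they tabulate. For maximum left degree $d$, it therefore reaches their optimal constant $c(t,d)$ up to an $o(1)$ term. We show that this term cannot be dropped when $N\ge K^{3/2}$. The proof consists of a bijection, a deterministic implication among three counts, and the inequalities of Markov and Chebyshev. It needs no tree approximation, no limit theorem for the decoding process, and no enumeration of stopping sets.
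\end{abstract}

\section{Introduction}
In the Quantitative Group Testing (QGT) problem, a few members of a large population are defective, and a test reports how many of them belong to a chosen group. One wishes to find the defective items with few tests.

We work in the \emph{randomized} model, where the items are defective independently of one another, and with \emph{non-adaptive} schemes, where the groups are chosen before any outcome is seen. Our subject is the scheme of Karimi, Kazemi, Heidarzadeh, Narayanan, and Sprintson~\cite{KKHNS}. We leave its algorithms unchanged and give a simpler proof of its main guarantee, \cite[Theorem~1]{KKHNS}.

\subsection{Related Work}
The scheme was introduced for regular graphs in~\cite{KKHNSreg} and extended to irregular graphs in~\cite{KKHNS}. Both papers use density evolution. They take the neighborhood of an edge to be a tree, and conclude that a given defective item is unlikely to be missed. To show that \emph{no} item is missed, one must also justify the tree approximation and rule out the possibility that the decoder stops with $o(K)$ items left.

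Methods for doing so are well established for erasure codes and for cores of random hypergraphs. They have two parts. The first shows that peeling removes almost everything, using trees~\cite{LMS,RU,Molloy}, differential equations~\cite{LMSS}, or the death processes of Janson and Luczak~\cite{JL}. The second is an expansion estimate or a union bound over small subgraphs; see, e.g., \cite{LMSS} and \cite[Lemma~5.1]{JL}. Recent work follows the same plan~\cite[Appendix~D.2]{Wu}.

Closest to our argument are~\cite{JL}, which treats graphs with given degrees, and Kim's cut-off line algorithm~\cite{Kim}, which treats uniform hypergraphs. The idea of giving the half-edges random labels and always matching to the largest available label is Kim's. The count $Y$ below corresponds to the number of heavy balls in~\cite{JL}.

\subsection{Main Contributions}
We use labels on both sides of the bipartite graph, and observe that the resulting construction is a bijection (Lemma~\ref{lem:bij}). As a consequence, the pairs of labels on the edges form a uniform sample from the unit square, whatever the degree profile. A deterministic implication (Lemma~\ref{lem:imp}) then bounds what the decoder leaves behind by three sums of independent variables. The same implication works from the first defective item to the last, so it replaces both parts of the usual proof. We are not aware of an earlier use of these two lemmas.

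This proves the guarantee of~\cite{KKHNS} at every feasible point of its design problem with left degrees at least $2$ (at least $3$ if $t=1$). The constraint in that problem is a strict inequality, so the optimal value $c(t,d)$ is an infimum. We obtain $c(t,d)+o(1)$, and show that the guarantee is false at the infimum itself when $N\ge K^{3/2}$.

\section{Problem Setup and Notations}
The vector $\mathbf{x}\in\{0,1\}^N$ marks the defective items. Its entries are independent and equal $1$ with probability $\gamma\triangleq K/N$. A scheme with $m$ tests chooses a matrix $\mathbf{A}\in\{0,1\}^{m\times N}$ independently of $\mathbf{x}$, and succeeds if it recovers $\mathbf{x}$ from $\mathbf{A}\mathbf{x}$. Probabilities are over both $\mathbf{A}$ and $\mathbf{x}$.

All limits are in the \emph{sub-linear regime}, where $K\to\infty$ and $K/N\to0$. Implied constants may depend on the fixed parameters $t$, $d$, $\lambda$, $c$ introduced below. We write $\Bin$ and $\Po$ for binomial and Poisson variables, and $\log$ has base $2$.

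\section{The Algorithm of Karimi et al.}
\subsection{Testing Algorithm}
The $N$ items are the left nodes of a bipartite graph. A fraction $L_i$ of them have degree $i$, for $1\le i\le d$. Put
\[
\ell\triangleq\sum_i iL_i,\qquad \lambda_i\triangleq\frac{iL_i}{\ell},\qquad \lambda(x)\triangleq\sum_i\lambda_ix^{i-1}.
\]
There are $M=cK$ right nodes of degree $r$, so the number of edges is $n\triangleq\ell N=Mr$, and $r\to\infty$.\footnote{As in~\cite{KKHNS}, rounding is suppressed. Rounding $M$, the $NL_i$, and the right degrees changes the means used below by factors $1+\Oh(1/K+1/r)$, which affects none of the arguments. If $r+1$ is not a power of two, the BCH code is shortened and $\log(r+1)$ is rounded up.}

The graph is drawn from the standard ensemble~\cite{RU}: a node of degree $i$ has $i$ \emph{sockets}, and the $n$ left sockets are matched to the $n$ right sockets uniformly at random. Theorem~\ref{thm:simple} covers the variant in which parallel edges are forbidden.

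A binary $t$-error-correcting BCH code of length $r$ has a parity-check matrix with $t\log(r+1)$ rows, in which distinct sets of at most $t$ columns have distinct sums modulo $2$~\cite{LC}. Adding a row of ones gives the signature matrix $\mathbf{U}$. Each right node contributes one block of rows to $\mathbf{A}$. In this block its neighbors receive distinct columns of $\mathbf{U}$, one each, and all other items receive the zero column. The number of tests is thus
\begin{equation}\label{eq:m}
m=cK\left(t\log\left(\frac{\ell N}{cK}+1\right)+1\right).
\end{equation}

\subsection{Recovery Algorithm}
The decoder subtracts the columns of the items found so far from the outcomes. At each right node, the row of ones then counts the defective neighbors still unidentified. If this count is between $1$ and $t$, the other rows, read modulo $2$, identify them. This is repeated for as long as possible. No item is ever wrongly declared defective.

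A \emph{stopping set} is a nonempty set $V$ of defective items such that every right node has either no edges or more than $t$ edges to $V$. If the decoder fails, the defective items that it misses form a stopping set.

\section{Main Results}
Theorem~\ref{thm:main} is the main result. Theorem~\ref{thm:simple} transfers it to graphs without parallel edges, and Theorem~\ref{thm:sharp} shows that its strict inequality is needed. The proofs are in Section~\ref{sec:proofs}.

Call a profile $\lambda$ \emph{admissible} if $\lambda_1=0$ and, when $t=1$, also $\lambda_2=0$. Every profile in \cite[Tables~I--III]{KKHNS} is admissible.\footnote{The constraint \eqref{eq:de} forces $\lambda_1=0$. The condition $\lambda_2=0$ for $t=1$ is implicit in the tables of~\cite{KKHNS}. It excludes the familiar obstruction of two defective items of degree $2$ with the same two neighbors.} Let $g(z)\triangleq\Prob(\Po(z)\ge t)$, and define
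\begin{equation}\label{eq:c}
c_\lambda\triangleq\max_{z>0}\frac{\ell\,\lambda(g(z))}{z},\qquad c(t,d)\triangleq\min_\lambda c_\lambda ,
\end{equation}
where $\lambda$ ranges over the admissible profiles with degrees at most $d$. The maximum exists because the ratio tends to $0$ at both ends, and the minimum exists by compactness.

This is the constant of~\cite{KKHNS}. There, $c=\ell/\psi$ is minimized subject to
\begin{equation}\label{eq:de}
\lambda(g(\psi\phi))<\phi\qquad(0<\phi\le1).
\end{equation}
The inequality is automatic for $\phi>1$, so putting $z=\psi\phi$ shows that \eqref{eq:de} is equivalent to $c>c_\lambda$. The tables of~\cite{KKHNS} give numerical solutions, such as $c(1,18)\approx1.09$, $c(2,17)\approx0.525$, and $c(3,17)\approx0.362$. We neither use nor recompute these decimals.

\begin{theorem}\label{thm:main}
Fix $t\ge1$, an admissible profile $\lambda$, and $c>c_\lambda$. In the sub-linear regime, the scheme with the number of tests in \eqref{eq:m} identifies all defective items with probability $1-\Oh(K^{-1/11})$. For a profile attaining $c(t,d)$, it does so with probability approaching $1$ for some $c=c(t,d)+o(1)$.
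\end{theorem}

\begin{theorem}\label{thm:simple}
Theorem~\ref{thm:main} also holds, with success probability $1-o(1)$, if the graph is conditioned to have no parallel edges.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $t\ge1$ and an admissible profile $\lambda$, and let $c=c_\lambda$. If $K\to\infty$ and $N\ge K^{3/2}$, then the failure probability in the standard ensemble stays bounded away from $0$.
\end{theorem}

\section{Proof of Main Theorems}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
For the analysis, we draw $\mathbf{x}$ first and then build the graph one edge at a time. Number the $2n$ sockets, and give them independent uniform \emph{labels} in $[0,1]$. A socket is \emph{free} until it is matched. A free socket is \emph{ready} if
\begin{itemize}
\item it is on the left, and its item is non-defective or already has an edge; or
\item it is on the right, and its node has at most $t$ free sockets.
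\end{itemize}
In each of $n$ steps, the \emph{pivot} is the lowest-numbered ready socket, or the lowest-numbered free socket if none is ready. We join it to its \emph{mate}, the free socket with the largest label on the opposite side.

The \emph{stall} is the first moment at which no socket is ready. Let $S\ge0$ be the number of edges still missing at the stall. For $a,b\in[0,1]$, define three counts:
\begin{itemize}
\item $X(a)$ is the total degree of the defective items whose labels are all at most $a$.
\item $Y(b)$ is the number of right sockets with label at most $b$ whose node has more than $t$ such sockets.
\item $Z(a,b)$ is the number of edges of the finished graph with left label at most $a$ and right label at most $b$.
\end{itemize}

\begin{lemma}\label{lem:bij}
The resulting matching is uniform and independent of $\mathbf{x}$. Moreover, $Z(a,b)\sim\Bin(n,ab)$.
\end{lemma}
\begin{proof}
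Condition on $\mathbf{x}$ and on the set of $n$ label values on each side. The values can be assigned to the sockets in $(n!)^2$ equally likely ways. Each assignment produces a matching $\pi$ of the sockets. It also produces a matching $\sigma$ of the values, in which two values are paired if they lie on the same edge.

From $(\pi,\sigma)$ we can recover the assignment by replaying the steps. The earlier edges determine the pivot, $\pi$ gives its mate, the mate carries the largest unused value on its side, and $\sigma$ gives the value carried by the pivot. There are $(n!)^2$ pairs $(\pi,\sigma)$, so the map is a bijection and $(\pi,\sigma)$ is uniform.

Uniformity of $\pi$ gives the first claim. For the second, pairing two independent uniform samples by the uniform matching $\sigma$ yields, up to order, $n$ independent uniform points of $[0,1]^2$.
\end{proof}

\begin{lemma}\label{lem:imp}
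The graph has a stopping set if and only if $S>0$. Also $S\le X(1)$, and for all $a,b\in[0,1]$,
\begin{equation}\label{eq:imp}
S\le Z(a,b)\ \Longrightarrow\ S\le\max\{X(a),Y(b)\}.
\end{equation}
\end{lemma}
\begin{proof}
At the stall, the $S$ free left sockets are all the sockets of some set of defective items, and each right node has either no free sockets or more than $t$. So $S\le X(1)$, and these items form a stopping set if $S>0$. Conversely, just before the first edge at a stopping set is formed, neither of its ends is ready. The stall has occurred by then, so $S>0$.

For \eqref{eq:imp}, consider the free sockets at the stall. If all those on the left have labels at most $a$, then $S\le X(a)$. If all those on the right have labels at most $b$, then $S\le Y(b)$. Otherwise, a left label above $a$ and a right label above $b$ are still free. Then every earlier mate had a label above the threshold of its side, so $Z(a,b)$ counts no earlier edge. It also misses the later edge at that free left label. Hence $Z(a,b)<S$.
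\end{proof}

\emph{Moments.} Each count is distributed as a sum of independent terms. With $\rho(b)\triangleq\Prob(\Bin(r-1,b)\ge t)$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E X&=\ell Ka\lambda(a), &\quad \Var X&\le d\,\E X,\\
\E Y&=nb\rho(b), & \Var Y&\le(t+1+rb)\,\E Y,\\
\E Z&=nab, & \Var Z&\le\E Z.
\end{aligned}
\end{equation}
Indeed, an item of degree $i$ contributes $i$ to $X$ with probability $\gamma a^i$. A right node contributes $D1_{D>t}$ to $Y$, where $D\sim\Bin(r,b)$. This term has mean $rb\rho(b)$. Its square is at most $(t+1)D1_{D>t}+D(D-1)1_{D>t+1}$, and the last summand has mean at most $(rb)^2\rho(b)$.

\emph{Choice of thresholds.} Define $\theta\in(0,1)$ by $c_\lambda=\theta^{3d+1}c$, and $z_0$ by $g(z_0)=\theta^3$. For $0\le z\le z_0$, take
\[
a=\theta^{-3}g(z),\qquad b=1-e^{-z/r}.
\]
For large $r$ we have $\theta z\le rb\le z$ on this whole interval. Since $b=\Prob(\Po(z/r)\ge1)$, the variable $\Bin(r-1,b)$ is stochastically dominated by $\Po(z)$. Thus $\rho(b)\le g(z)=\theta^3a$. By \eqref{eq:c},
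\[
\ell\lambda(a)\le\theta^{-3(d-1)}\ell\lambda(g(z))\le\theta^4cz\le\theta^3crb .
\]
Since $n=cKr$, these two bounds give
\begin{equation}\label{eq:gap}
\max\{\E X(a),\E Y(b)\}\le\theta^3\,\E Z(a,b).
\end{equation}

\emph{Descent.} As $z$ goes from $0$ to $z_0$, the mean $\E Z=nab$ increases continuously from $0$ to some $\mu_0=\Theta(K)$. Let $(a_j,b_j)$ be the thresholds at which it equals $\mu_j\triangleq\theta^j\mu_0$. In particular, $a_0=1$. By \eqref{eq:mom}, \eqref{eq:gap}, and Chebyshev's inequality,
\begin{equation}\label{eq:good}
Z(a_j,b_j)\ge\mu_{j+1},\quad \max\{X(a_j),Y(b_j)\}\le\mu_{j+2}
\end{equation}
except with probability $\Oh(1/\mu_j)$, uniformly in $j$.

Put $w=K^{1/11}$, and let $J$ be the first index with $\mu_J\le cw/2$. Summing a geometric series, \eqref{eq:good} holds for all $0\le j\le J$ except with probability $\Oh(1/w)$. In that case $S\le X(1)\le\mu_1$, and \eqref{eq:imp} turns each bound $S\le\mu_{j+1}$ into $S\le\mu_{j+2}$. Hence $S\le cw/2$.

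We apply \eqref{eq:imp} once more, with $(a,rb)=(w^{-4},w^{-6})$ if $t=1$ and $(a,rb)=(w^{-6},w^{-4})$ if $t\ge2$. Admissibility and the bound $\rho(b)\le(rb)^t$ give
\[
\E X\le\ell/w,\qquad \E Y\le c/w,\qquad \E Z=cw .
\]
By the inequalities of Markov and Chebyshev, $X=Y=0$ and $Z\ge cw/2$ except with probability $\Oh(1/w)$. Then $S=0$, so there is no stopping set and the decoder succeeds.

For the last assertion, take $c=c(t,d)+1/k$. For each $k$, the failure probability is below $1/k$ once $K$ and $N/K$ are large enough. It suffices to let $k\to\infty$ slowly.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:simple}}
We use the following case of a theorem of Blanchet and Stauffer; see \cite[Theorem~5.1 and Remark~5.2]{Janson}. Suppose that there are $n'\to\infty$ sockets on each side, the left degrees are bounded, and the squares of the right degrees sum to $\Oh(n')$. Then a uniform matching has no parallel edges with probability bounded away from $0$.

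To make this applicable, we first thin the conditioned graph $G$. Fix $c>c_\lambda$. Every threshold $b$ used above is at most $b_0$, and $b_0\ge\gamma$ by \eqref{eq:gap} at $a=1$. Keep all defective items and a random sample of the others, so that each item is kept independently with probability $b_0$. Delete the remaining items, together with both sockets of each of their edges. Let $\mathcal F$ record $\mathbf{x}$ and the surviving sockets, of which there are $n'$ on each side. Given $\mathcal F$, these sockets are matched uniformly subject to having no parallel edges.

Now rematch them by the construction above, with right labels uniform on $[0,b_0]$. Lemmas~\ref{lem:bij} and~\ref{lem:imp} apply given $\mathcal F$, with $Z\sim\Bin(n',ab/b_0)$. For $b\le b_0$, the means in \eqref{eq:mom} are unchanged and the variance bounds grow by a factor of at most $d+1$:
\begin{itemize}
\item The law of $X$ is the same as before.
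\item For $Z$, use $\E n'=nb_0$ and $\Var n'\le dnb_0$.
\item For $Y$, condition on $G$. Each right node has $r$ distinct neighbors, so again $D\sim\Bin(r,b)$, and $\E[Y\mid G]$ does not depend on $G$. Reveal, one item at a time, whether it is kept and the labels at the right ends of its edges in $G$. Each item affects at most $d$ terms of $Y$. By orthogonality of the increments and the Cauchy--Schwarz inequality, $\Var Y$ is at most $d$ times the sum of the variances of the terms.
\end{itemize}
The descent therefore gives $\Prob(S>0)\to0$.

With probability approaching $1$ we have $n'=\Theta(K)$. The squares of the surviving right degrees have expected sum at most $M(z_0+z_0^2)=\Oh(K)$. Fix $\varepsilon>0$. By Markov's inequality and the quoted theorem, there is $p>0$ with the following property. Outside a set of outcomes of $\mathcal F$ of probability $\varepsilon$, the rematching has no parallel edges with conditional probability at least $p$. Hence $G$ has a stopping set with probability at most $\varepsilon+\Prob(S>0)/p$. As $\varepsilon$ is arbitrary, the failure probability tends to $0$. The passage to $c(t,d)+o(1)$ is as before.\hfill$\square$

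\subsection{Proof of Theorem~\ref{thm:sharp}}
We first show that
\begin{equation}\label{eq:conv}
Z(a,b)<\min\{X(a),Y(b)\}\ \Longrightarrow\ S>0 .
\end{equation}
Suppose that $X,Y>0$ and $S=0$, so that every pivot is ready. Consider the first step that uses a socket counted by $X$ or $Y$. No such socket is ready at that time, so it is the mate. If it is on the left, then all free left labels are at most $a$. The sockets counted by $Y$ are all still free, so they end up on edges counted by $Z$, and $Z\ge Y$. If it is on the right, then likewise $Z\ge X$. This proves \eqref{eq:conv}.

Let $z$ attain the maximum in \eqref{eq:c}. For a large constant $h$, put $\eta=h/\sqrt K$, $a=(1-\eta)g(z)$, and $b=z/r$. Let $\Prob'$ be the law with the same graph ensemble but with defect probability $\gamma'=(1-\eta)^{-d}\gamma$. The Poisson approximation gives $\rho(b)=g(z)+\Oh(1/r)$, and $r=\Omega(\sqrt K)$ by assumption. So under $\Prob'$ the count $Z$ has mean $\mu=nab=\Theta(K)$, while
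\[
\E'X\ge\frac{\mu}{1-\eta},\qquad \E'Y=\frac{\mu}{1-\eta}+\Oh(\sqrt K).
\]
All three variances are $\Oh(K)$. By \eqref{eq:conv} and Chebyshev's inequality, $\limsup\Prob'(S=0)=\Oh(h^{-2})$.

Under $\Prob'$ there are at most $2K$ defective items with probability approaching $1$. Match their sockets one item at a time. Each item acquires parallel edges with conditional probability at most $\binom d2 r/(n-2dK)\le d^2/M$. So none does with probability at least $e^{-2d^2/c}-o(1)$. If none does and $S>0$, the decoder fails, because it cannot identify a first member of a stopping set. Thus, for a suitable fixed $h$, the failure event $F$ has $\Prob'(F)$ bounded away from $0$. By the Cauchy--Schwarz inequality,
\[
\Prob'(F)^2\le\Prob(F)\left(1+\frac{(\gamma'-\gamma)^2}{\gamma(1-\gamma)}\right)^{N}.
\]
The last factor tends to $e^{d^2h^2}$, so $\Prob(F)$ is also bounded away from $0$.\hfill$\square$

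\section{Comparison Results}
A complete proof of Theorem~\ref{thm:main} by density evolution needs three separate arguments. One couples neighborhoods in the graph with a random tree. One derives the recursion on that tree and proves that it converges. One bounds the expected number of small stopping sets. The approaches of~\cite{LMSS,JL} replace the first two by a limit theorem for the trajectory of the peeling process, and keep the third.

The proof in Section~V-A has none of these steps. Its two lemmas are exact for every finite $N$, and what remains is the mean and variance of three sums. Only union bounds are taken, so the dependence among the sums does not matter. The constant comes from the means: setting $\E X=\E Y=\E Z>0$ gives $b=\gamma\lambda(a)$ and $a=\rho(b)$, which are the fixed-point equations of the recursion in~\cite{KKHNS}. The proof gives no count of the decoding iterations, and we do not claim that the exponent $1/11$ is optimal.

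\end{document}
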